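# Scheduling jobs with stochastic holding costs under precedence constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a single server that must complete $N$ jobs of length $S$ while learning their mean holding costs from the random costs they incur. Lee and Vojnovic achieved regret $\tilde O(NS^{2/3}+N^{3/2}S^{1/2})$ when jobs may be served in any order. We determine how far this guarantee extends when jobs must respect a known partial order. It already fails for two rooted trees, on which the minimax regret is $\Theta(N^{5/3}S^{2/3}/(\log N)^{1/3})$. For general partial orders and $I\ge3$ job classes, the minimax regret is $\Theta(I^{1/3}N^{4/3}S^{2/3})$ when $N\ge I^{15}$, and it is within a factor $O((\log I)^{1/3})$ of this rate otherwise. If connected components have at most $L$ jobs and width at most $w$, it is $N(wL)^{1/3}S^{2/3}+N^{3/2}S^{1/2}$ up to powers of $\log N$. The lower bounds show that choosing where to start can require estimating a nonsmooth function of many costs.

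## 1 Introduction

We consider a scheduling problem in which every unfinished job incurs a random cost in every time slot. The scheduler sees these costs but does not know their means, and it aims to minimize the expected total cost. Its regret is measured against the best schedule for known means.

Lee and Vojnovic [11] introduced this problem, with data processing platforms among their applications. Work on such platforms comes with dependencies: a stage of a computation can start only when the stages feeding it have finished [14]. We ask whether the guarantees of [11] can be extended to dependent jobs. We assume that the dependencies are known and that blocked jobs also reveal their costs, so the scheduler has as much information as before.

The answer is negative. The scheduler must invest in preparatory jobs before it knows whether the jobs behind them deserve priority. Moreover, the value of unlocking a set of jobs is not linear in their costs, because the cheap ones can be postponed. Estimation errors therefore do not average out.

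### Related work

The closest work is [11]. For jobs of equal length, it shows that an empirical $c\mu$ rule with one learning phase has regret $\tilde O(NS^{2/3}+N^{3/2}S^{1/2})$. For $I$ classes of equal size the bound improves to $\tilde O(I^{1/3}N^{2/3}S^{2/3}+I^{1/2}NS^{1/2})$, and the lower bound is $\Omega(N^{2/3}S^{2/3}+NS^{1/2})$. We reuse the idea behind that lower bound: a scheduler that starts on the wrong job must either finish it or waste its work. Learning service times rather than costs is studied in [8, 15].

With known costs, scheduling under precedence constraints is solvable in polynomial time for rooted trees [7] and is NP-hard in general [10, 12]. Sidney [17] showed that it is optimal to start with a predecessor-closed set of maximum average cost. Our exchange arguments are quantitative versions of his. Competitive ratios have been studied for unknown job lengths [6] and unknown dependencies [9]. Fujita et al. [5] bound the regret when the same precedence-constrained jobs are scheduled in many rounds. We know of no earlier regret bounds for learning holding costs within one run under precedence constraints.

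We also borrow statistical tools. Moment-matching priors for the $\ell_1$ norm are due to Lepski, Nemirovski and Spokoiny [13] and Cai and Low [4]. Hiding a random codeword by means of large dual distance is familiar from property testing [2].

### Summary of contributions

In Section 3 we allow arbitrary partial orders. A rule that observes and then commits has regret $O(I^{1/3}N^{4/3}S^{2/3})$. Our two main results show that this simple bound can hardly be improved. Two rooted trees force it up to a factor $(\log I)^{1/3}$. A partial order built from a linear code forces it up to a constant when $N\ge I^{15}$. We also give a refined algorithm showing that, on the two trees, the logarithmic factor can in fact be saved.

In Section 4 we bound the size and width of the connected components and determine the minimax regret up to logarithmic factors. It follows that the rate of [11] survives for all $S$, up to a power of $\log N$, exactly when the bound on component size is a power of $\log N$.

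## 2 Problem formulation

A set $\mathcal J$ of at most $N$ jobs carries a known partial order and a known partition into at most $I$ classes. Each job needs $S\ge1$ slots of service. In slot $t$, every unfinished job $j$ incurs an observed cost $X_{j,t}$. The server then idles or serves a job whose predecessors are all complete. Preemption is allowed. The costs are independent and 1-sub-Gaussian, and their distribution depends only on the class. The means $c_j\in[0,1]$ are unknown. We write $c(A)=\sum_{j\in A}c_j$.

An *ideal* is a set of jobs closed under taking predecessors. An *order* $\sigma$ is a linear extension of the partial order. It gives job $j$ position $\sigma(j)$ and has cost $\sum_jc_j\sigma(j)$. Let $\mathrm{OPT}(U)$ be the least cost of an order of $U\subseteq\mathcal J$. If policy $\pi$ completes job $j$ in slot $T_j$, its regret is
$$R^\pi=\sum_jc_jT_j-S\cdot\mathrm{OPT}(\mathcal J).$$
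Sorting any schedule by completion times gives an order with $S\sigma(j)\le T_j$. Hence $R^\pi\ge0$, and **$R^\pi$ is at least the saving from any feasible rearrangement of the realized schedule.**

The minimax regret of a partial order with given classes is $\inf_\pi\sup\mathbb E[R^\pi]$. The infimum is over randomized policies and the supremum is over cost distributions. Let $\mathcal R(N,I,S)$ be its largest value over all partial orders and partitions.

All our lower bounds use Bernoulli costs, and all implied constants are absolute. We do not restrict computation. In proofs we draw $X_{j,t}$ also for completed jobs, so the first $\tau$ decisions are a function of $(X_{j,t})_{t\le\tau}$ and the policy's random seed.

## 3 Algorithms and regret bounds

We begin with an upper bound in Section 3.1. Sections 3.2 and 3.3 give the lower bounds, and Section 3.4 gives the refined algorithm.

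### 3.1 Observe-then-commit rule

**Algorithm 1.** Idle for $\tau=\lceil(IN)^{1/3}S^{2/3}\rceil$ slots. Let $\hat c_j$ be the average observed cost in the class of $j$. Serve the jobs in an order that is optimal for $\hat c$.

**Theorem 3.1.** *The expected regret of Algorithm 1 is at most $3I^{1/3}N^{4/3}S^{2/3}$.*

*Proof.* Idling costs at most $N\tau$. If $\hat\sigma$ is the chosen order and $\sigma^*$ is optimal, then
$$\sum_jc_j(\hat\sigma(j)-\sigma^*(j))\le\sum_j(c_j-\hat c_j)(\hat\sigma(j)-\sigma^*(j))\le N\sum_j|c_j-\hat c_j|.$$
With class sizes $N_i$, the last sum has expectation at most $\sum_i\sqrt{N_i/\tau}\le\sqrt{IN/\tau}$. The expected regret is thus at most $N\tau+NS\sqrt{IN/\tau}$. ∎

This analysis charges the error of every job in full. Without precedence constraints it is far from the bounds of [11]. With them it is essentially optimal.

### 3.2 Regret lower bound for two trees

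**Theorem 3.2.** *Let $N\ge4$ and $3\le I\le N$. There is a partial order consisting of two rooted trees, with at most $N$ jobs in at most $I$ classes, whose minimax regret is*
$$\Omega\big((I/\log I)^{1/3}N^{4/3}S^{2/3}\big).$$

The trees are *forks*. A fork has a *stem*, which is a chain of $2n$ jobs. Its first $n$ jobs form the *lower half* and the rest form the *upper half*. The stem precedes $w$ disjoint chains of $\ell=n/w$ jobs each, called *prongs*. A *bare* fork is a stem alone. The theorem follows from a lemma that we use again in Section 4.

**Lemma 3.3.** *There is a constant $C_0$ such that, on $K\ge2$ disjoint forks, every policy has worst-case expected regret*

*(a) $\Omega\big(Kn^{4/3}S^{2/3}/(\log K)^{1/2}\big)$ if the forks are bare;*

*(b) $\Omega\big(Kn^{4/3}S^{2/3}(w/\log(Kw))^{1/3}\big)$ if each has $w\ge C_0\log^3(Kw)$ prongs.*

*In these instances, lower halves have cost zero, and the mean cost is constant on each upper half and on each prong.*

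To obtain Theorem 3.2 for large $I$, apply (b) with $K=2$, $w=\lfloor I/6\rfloor$ and $\ell=\lfloor N/(6w)\rfloor$. The jobs then split into $6w$ classes of equal size $\ell$. For bounded $I$, apply (a) with $K=2$ and $n=\lfloor N/4\rfloor$, which needs three classes.

We sketch the idea of (b) and give the proof in Appendices A and B. Let prong $k$ have cost $1/4+u_k$, and let the stems have average cost near $1/4$. Only prongs with $u_k>0$ add to the value of starting a fork, so this value involves $\sum_k(u_k)_+$. From $m$ samples per prong, a linear sum can be estimated with error $\sqrt{w/m}$. For the sum of positive parts, an error of order $w/\sqrt{m\log w}$ is unavoidable.

### 3.3 A tight regret lower bound

**Theorem 3.4.** *If $I\ge3$ and $N\ge I^{15}$, then for every $S\ge1$,*
$$\mathcal R(N,I,S)=\Theta\big(I^{1/3}N^{4/3}S^{2/3}\big).$$

In this range Algorithm 1 is minimax optimal up to a constant. We have not optimized the exponent 15.

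The proof is in Appendix C. We build a partial order in which every nearly optimal schedule starts with one of two long chains. Each chain is tied to a group of classes, and starting with it forces the classes of that group that are served early to form codewords. In one group the expensive classes do form codewords. In the other they form uniformly random words. The scheduler should start with the chain of the former group, but its early observations do not reveal which group that is.

### 3.4 Refined algorithm for two trees

**Theorem 3.5.** *Consider two forks with $w\ge3$ prongs each and $N=6w\ell$ jobs, where every prong is a class. Some policy has expected regret $O\big((w/\log w)^{1/3}N^{4/3}S^{2/3}\big)$ for all cost distributions.*

This matches Lemma 3.3(b). In particular, when $\ell=1$ and every job is its own class, the minimax regret of the two forks is
$$\Theta\big(N^{5/3}S^{2/3}/(\log N)^{1/3}\big).$$
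The policy, given in Appendix D, estimates the sorted list of prong costs directly. It decides which prong is which only after it has begun work on the stems.

## 4 Extension to bounded components

Suppose that each connected component of the partial order has at most $L$ jobs and width (largest antichain) at most $w$. Every job is now its own class. Let $\hat c_t$ be the vector of average costs over the first $t$ slots, and put
$$\gamma=7\log N,\qquad b_t(k)=\sqrt{\gamma k\min\{k,w\}/t}.$$
The next algorithm combines Sidney's rule with upper confidence bounds [1].

**Algorithm 2.** Idle for $\tau=\lceil(\gamma wL)^{1/3}S^{2/3}\rceil$ slots. Then repeat the following step, where $t$ is the elapsed time and $U$ is the set of remaining jobs. Among the nonempty ideals $B$ of $U$ that lie in one component, choose one maximizing $(\hat c_t(B)+b_t(|B|))/|B|$. Serve $B$ in an order that is optimal for $\hat c_t$.

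**Theorem 4.1.** *For $N\ge2$, the expected regret of Algorithm 2 is*
$$O\big(N(wL\log N)^{1/3}S^{2/3}+N^{3/2}(S\log N)^{1/2}\big).$$

**Theorem 4.2.** *Let $N\ge4$, $2\le L\le N$ and $1\le w\le L$. Some forest with at most $N$ jobs, whose trees have size at most $L$ and width at most $w$, has minimax regret*
$$\Omega\big(N(wL)^{1/3}S^{2/3}/(\log N)^{3/2}+N^{3/2}S^{1/2}\big).$$

The proofs are in Appendix E. Up to logarithms, dependencies multiply the first term in the bound of [11] by $(wL)^{1/3}$ and leave the second unchanged. The coefficient of $S^{2/3}$ is $N$ for components of bounded size, $N^{4/3}$ for disjoint chains, and $N^{5/3}$ for trees and general partial orders.

## 5 Conclusion and future work

Known precedence constraints make learning holding costs polynomially more expensive. Both the size and the width of the components contribute, and rooted trees are the hardest case up to logarithmic factors.

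A gap of $(\log I)^{1/3}$ remains for $\mathcal R(N,I,S)$ when $N<I^{15}$. We do not know whether the saving in Theorem 3.5 is available on every forest. Jobs of unequal lengths are also left open.

## A Basic tools for the lower bounds

For $0<\epsilon\le1/4$ we have
$$\log\frac{1+2\epsilon}{1-2\epsilon}\le5\epsilon,\qquad \mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\epsilon),\mathrm{Ber}(\tfrac12-\epsilon)\big)\le10\epsilon^2.\tag{1}$$

Consider $K$ forks. Give a fork cost $0$ on its lower half, $a$ on its upper half, and $1/4+u_k$ on prong $k$. Its *value* is
$$Y=n(a-\tfrac12)+\ell\sum_k(u_k)_+.$$
This is the maximum of $c(D)-|D|/4$ over the ideals $D$ of the fork that contain the stem. Fix $\delta>0$ and $\tau\le nS$. Call a fork *good* if $Y\ge0$ and *bad* if $Y\le-n\delta$.

**Lemma A.1.** *Suppose that $G$ forks are good, and that $x$ of the first $\tau$ slots are idle or spent on bad forks. Then $R^\pi\ge Gn\min\{x/4,\,nS\delta\}$.*

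*Proof.* Assume $G\ge1$. Put $g_t=c_j-1/(4S)$ if job $j$ completes in slot $t$, and $g_t=-1/(4S)$ if no job does. For a fork, let $\phi(y)$ be the sum of $g_t$ over the first $y$ slots spent on it.

For $y\ge2nS$ we have $\phi(y)\le Y$. For $y\le2nS$ we have $\phi(y)\le(a(y-nS)_+-y/4)/S$. The right side is convex in $y$ and is at most $Y$ at $y=2nS$. Therefore
$$\phi(y)\le\max\{-y_0/(4S),\,Y\}\qquad\text{whenever }0\le y_0\le\min\{y,nS\}.\tag{2}$$

Let $D$ consist of the stems of the good forks and their prongs with $u_k>0$. Let $\mathcal T$ be the set of slots spent on $D$. Since $D$ is an ideal, we may move these slots to the front, keeping their relative order. This saves
$$\sum_{s\notin\mathcal T}\ \sum_{t\in\mathcal T,\,t>s}g_t\;-\;\sum_{t\in\mathcal T}\ \sum_{s\notin\mathcal T,\,s<t}g_s.\tag{3}$$

Within a good fork, the $g_t$ with $t\in\mathcal T$ sum to $Y$. By (2), applied to the part of the fork in $D$, every initial segment of them sums to at most $Y$. So every inner sum in the first term of (3) is nonnegative.

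In an inner sum of the second term, idle slots and prongs with $u_k\le0$ contribute at most zero. By (2), so does each fork that is not good. If $t>\tau$, a bad fork that received $y_0$ of the first $\tau$ slots contributes at most $-\min\{y_0/(4S),n\delta\}$, and each idle slot contributes $-1/(4S)$. The inner sum is then at most $-\min\{x/(4S),n\delta\}$. At least $2nSG-\tau\ge nSG$ slots of $\mathcal T$ come after $\tau$, which proves the claim. ∎

Now give the forks independent uniform labels in $\{0,1\}$. Draw the mean costs of each fork independently, from a prior that depends on its label.

**Lemma A.2.** *Let $K\ge2$. Suppose that, for every fork, each of the following fails with probability at most $1/(100K)$:*

*(i) the fork is good if its label is 1, and bad if its label is 0;*

*(ii) the posterior probability of label 1, given the fork's costs in the first $\tau$ slots, lies in $[1/4,3/4]$.*

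*Then $\mathbb E[R^\pi]\ge\frac{Kn}{50}\min\{\tau/4,\,nS\delta\}$.*

*Proof.* Let $G'$ count the forks with label 1. Let $x'$ count the slots up to $\tau$ that are idle or spent on a fork with label 0. Condition on the seed and on all costs in the first $\tau$ slots. The first $\tau$ decisions are then fixed, and the labels remain independent.

If (ii) holds for all forks, each slot contributes at least $\frac14\cdot\frac{K-1}4\ge K/32$ to the conditional expectation of $G'x'$. If (i) holds for all forks, then $Gx=G'x'$. Since $G'x'\le K\tau$,
$$\mathbb E[Gx]\ge(0.99/32-0.01)K\tau\ge K\tau/50.$$
Lemma A.1 gives $R^\pi\ge(Gx/\tau)\,n\min\{\tau/4,nS\delta\}$, and the claim follows. ∎

## B Proof of Lemma 3.3

### B.1 Bare forks

Put $\tau=\lceil n^{1/3}S^{2/3}\rceil\le nS$, $m=n\tau$, $\Lambda=\log(200K)$ and $\delta=1/(10\sqrt{m\Lambda})$. Take $a=1/2+\delta$ for label 1 and $a=1/2-\delta$ for label 0. Then (i) always holds.

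Let $Z$ be the sum of the $m$ observations from an upper half. By Hoeffding's inequality, $|2Z-m|\le2m\delta+\sqrt{2m\Lambda}$ except with probability $1/(100K)$. By (1), the log-likelihood ratio of the labels then has absolute value at most $5\delta|2Z-m|\le0.1+0.71<\log3$. This gives (ii). Since $nS\delta=\Theta(\tau/\sqrt\Lambda)$, Lemma A.2 proves (a).

### B.2 Forks with prongs

We use Lemma 1 of [4]. For every even $d>0$ there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ that have the same first $d$ moments and satisfy $\int|\xi|\,d\nu_1-\int|\xi|\,d\nu_0=2E_d$. Here $E_d$ is the uniform distance on $[-1,1]$ from $|\xi|$ to the polynomials of degree at most $d$. By Bernstein's theorem, $dE_d$ tends to a positive limit. So the numbers $q_h=\int\xi_+\,d\nu_h$ satisfy $q_1-q_0\ge\beta/d$ for an absolute constant $\beta>0$.

Put
$$d=2\lceil\log(200Kw)\rceil,\quad\tau=\lceil(nw/d)^{1/3}S^{2/3}\rceil,\quad m=\ell\tau,\quad M=\sqrt{\frac d{40m}},\quad\delta=\frac{M\beta}{4d}.$$
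For large $C_0$ we have $w\ge d^2$. Hence $d\le\tau\le nS$ and $M\le1/6$. Let $a=1/2-M(q_0+q_1)/2$ in every fork. In a fork with label $h$, let $u_k=M\xi_k$, with the $\xi_k$ drawn independently from $\nu_h$. Then
$$Y=nM\Big(\frac1w\sum_k(\xi_k)_+-\frac{q_0+q_1}2\Big).$$
By Hoeffding's inequality, (i) fails with probability at most $\exp(-w\beta^2/(8d^2))$. This is at most $1/(100K)$ for large $C_0$.

For (ii), let $L_u$ be the likelihood ratio of $m$ samples from $\mathrm{Ber}(1/4+u)$ with respect to $\mathrm{Ber}(1/4)$. Under the latter law, $\mathbb E[L_uL_v]=(1+16uv/3)^m$. With $\bar L_h=\int L_{M\xi}\,d\nu_h$, we get
$$\mathbb E(\bar L_1-\bar L_0)^2=\sum_{r>d}\binom mr\Big(\frac{16M^2}3\Big)^r\Big(\int\xi^r\,d(\nu_1-\nu_0)\Big)^2\le4\sum_{r>d}e^{-r}\le4e^{-d}.$$
Here we used $\binom mr\le(em/r)^r$ and $16e/120<1/e$.

The two laws of one prong's observations are thus within total variation $e^{-d/2}$. Those of one fork are within $we^{-d/2}\le1/(200K)$. The latter distance equals $\mathbb E|2p-1|$, where $p$ is the posterior probability of label 1, so Markov's inequality gives (ii).

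Finally, $nS\delta=\Theta\big(S\sqrt{nw/(d\tau)}\big)=\Theta(\tau)$, and Lemma A.2 proves (b). ∎

## C Proof of Theorem 3.4

The upper bound is Theorem 3.1. By Theorem 3.2, it suffices to prove the lower bound when $I$ exceeds a large constant. Notation is local to this appendix, and $o(\cdot)$ refers to $I\to\infty$.

### C.1 The instance

Put
$$k=2\lceil\tfrac12\log_2I\rceil,\quad b=\Big\lfloor\frac{I-3}{4k}\Big\rfloor,\quad n=4bk,\quad\ell=\Big\lfloor\frac N{20n}\Big\rfloor,\quad m=\Big\lfloor\frac N{100n^8}\Big\rfloor,$$
$$M=6n^3,\qquad\tau=\lceil(IN)^{1/3}S^{2/3}\rceil,\qquad\epsilon=2^{-22}(\ell\tau)^{-1/2}.$$
Then $n=\Theta(I)$, $n\ell=\Theta(N)$ and $\tau\le2n\ell S$. Since $N\ge I^{15}$, we have $\epsilon=O(n^{1/3}N^{-2/3})=o(n^{-9})$. Thus
$$\epsilon N^2=o(\ell m),\qquad\epsilon N^2S=\Theta(N\tau).\tag{4}$$

A Hamming ball of radius $k/10$ in $\mathbb F_2^k$ has at most $2^{0.47k}$ points. By the Gilbert–Varshamov argument [16], there is a linear code $\mathcal C$ of dimension $k/2$ such that every nonzero word of $\mathcal C^\perp$ has weight above $k/10$.

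**Modules.** A *module* is a chain whose lower half has cost zero. The modules are disjoint and mutually unrelated, and they are of two kinds.

- There are two *gates* $Z_0,Z_1$, each of $4n\ell$ jobs. Their upper halves have cost $1/2$.
- There are $n$ *literals*, each of $2\ell$ jobs. The upper half of literal $v$ has cost $1/2+s_v\epsilon$, where $s_v=\pm1$.

The literals form two groups, numbered 0 and 1, of $b$ *blocks* each. A block has $2k$ literals, indexed by $\{1,\dots,k\}\times\{0,1\}$. Within a block, we identify a word $x\in\mathbb F_2^k$ with the $k$ literals $(r,x_r)$.

**Requests.** A *request* is a set of modules. There are three levels of requests.

- Level 0 consists of $\{Z_h\}$ and $\{Z_h,v\}$, for both gates and all literals $v$.
- Level 1 consists of all pairs of literals from different blocks.
- Level 2 consists of $\{Z_h\}\cup x$, for $h\in\{0,1\}$, every block of group $h$ and every $x\in\mathcal C$.

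For each request of level $i$, add $mM^{2-i}$ *reward jobs* of cost $1/3$, whose predecessors are the jobs of the modules in the request. This way of encoding an arrangement problem follows [10, 12].

Levels 1 and 2 each have at most $n^2$ requests, so there are at most $100n^7m\le N/n$ reward jobs. The modules have $10n\ell\le N/2$ jobs. Make one class of all lower halves, one of the upper halves of the gates, one of the reward jobs, and one of the upper half of each literal. This gives $n+3\le I$ classes.

**Hypotheses.** Under hypothesis $h\in\{0,1\}$, every block independently receives a hidden word. It is uniform in $\mathcal C$ for blocks of group $h$, and uniform in $\mathbb F_2^k$ for the others. Set $s_v=1$ on the literals of the hidden words and $s_v=-1$ elsewhere.

Let $\mathcal E$ be the event that at least $b/2$ hidden words of group $1-h$ are at distance more than $k/10$ from $\mathcal C$. A uniform word is within distance $k/10$ of $\mathcal C$ with probability at most $2^{-0.03k}$. By Markov's inequality, $\mathcal E$ has probability $1-o(1)$.

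### C.2 Optimal arrangements

An *arrangement* is a permutation of the modules. Give literals length 1 and gates length $2n$. A request *ends* at the total length of the modules up to and including its last one. Let $\Phi_i$ be the sum of the ends of the requests of level $i$, and put $\Phi=M^2\Phi_0+M\Phi_1+\Phi_2$. These are nonnegative integers, and $\Phi_1,\Phi_2\le5n^3<M$. So minimizing $\Phi$ means minimizing $(\Phi_0,\Phi_1,\Phi_2)$ lexicographically.

**Lemma C.1.** *(a) Every minimizer of $\Phi$ starts with a gate $Z_h$ and ends with $Z_{1-h}$. Its first $n/2$ literals include exactly $k$ from each block, and in each block of group $h$ these form a codeword.*

*(b) Under hypothesis $h$, some minimizer starts with $Z_h$ and has the hidden words as its first $n/2$ literals.*

*Proof.* Let $a\le a'$ be the numbers of literals before the first and second gates. Up to an additive constant,
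$$\Phi_0=a+a'+\sum_{i=1}^n\big(\max\{a,i\}+\max\{a',i\}+2n\mathbf 1\{i>a'\}\big).$$
This is strictly increasing in $a$. Raising $a'<n$ by one changes it by $1+a'-2n<0$. Hence $a=0$ and $a'=n$.

Given this, let $t_B$ count the literals of block $B$ among the first $t$ literals. These $t$ literals contain $\binom t2-\sum_B\binom{t_B}2$ requests of level 1. So $\Phi_1$ equals $\sum_t\sum_B\binom{t_B}2$ up to an additive constant. The inner sum is least exactly when the $t_B$ differ by at most one. Cycling through the blocks achieves this for all $t$ at once, so every minimizer does too. At $t=n/2$ this gives $t_B=k$.

Permuting the literals of a block among their positions does not change $\Phi_0$ or $\Phi_1$. Take a block of group $h$, and let $r$ be least such that its first $r$ literals contain a codeword $x$. Suppose $r>k$. Permute these $r$ literals so that those of $x$ come first. The request of $x$ then ends strictly earlier. No other level 2 request ends later, since each codeword of this block previously ended at its $r$th literal or after. This contradicts minimality and proves (a).

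For (b), by symmetry between the groups, some minimizer starts with $Z_h$. In a block of group $h$, translating the literals by a codeword permutes the requests. We can therefore turn the first $k$ literals into any codeword. In a block of group $1-h$, all level 2 requests end with the last gate, so we may permute its literals freely. ∎

### C.3 The cost of a wrong start

**Lemma C.2.** *Assume hypothesis $h$ and the event $\mathcal E$. If at least $\tau/2$ of the first $\tau$ slots are not spent on $Z_h$, then $R^\pi=\Omega(N\tau)$.*

*Proof.* We use twice the following fact: a union of reward jobs and initial segments of modules has average cost at most $1/3$. Arrange the modules by the completion times of their first upper-half jobs.

*Case 1: $Z_h$ is first in this arrangement.* Move all slots of $Z_h$ to the front. For a job $j$ in the upper half of $Z_h$, let $x_j\ge\tau/2$ count the slots before $T_j$ not spent on $Z_h$. Let $A_j$ be the set of jobs outside $Z_h$ completed before $T_j$.

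Job $j$ gains $x_j$ slots. A job $i\notin Z_h$ of positive cost completes after the lower half of $Z_h$, so it loses at most $S$ slots for each $j$ with $i\in A_j$. The fact above gives $Sc(A_j)\le S|A_j|/3\le x_j/3$. The saving is thus at least $\sum_j(x_j/2-x_j/3)\ge n\ell\tau/6=\Omega(N\tau)$.

*Case 2: $Z_h$ is not first.* We first turn the schedule into an order in which each module is contiguous, keeping the arrangement and not raising the cost. Sort the jobs by completion time. Postpone each lower half until just before the first upper-half job of its module. This delays only jobs of cost zero. Then take the modules in turn and pull the rest of each upper half forward to follow its first job. A pulled job has cost above $1/3$, and it passes only reward jobs and initial segments of later modules. So the cost does not rise.

Write the cost of a contiguous order $\sigma$ as its cost for $\epsilon=0$ plus
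$$\Pi=\epsilon\sum_vs_v\sum_{j\text{ in the upper half of }v}\sigma(j),\qquad|\Pi|\le\epsilon N^2.$$
For $\epsilon=0$ all modules have average cost $1/4$, so the delay cost between two modules does not depend on their order. A module of $p$ jobs and a reward job contribute $p/3$ if the module is first, and $p/4$ otherwise. The cost for $\epsilon=0$ is therefore at least $A+\ell m\Phi/6$, for a constant $A$ of the instance. Equality holds when the reward jobs are placed as early as possible.

Let $\sigma^*$ be the order obtained in this way from Lemma C.1(b). If the arrangement of $\sigma$ does not minimize $\Phi$, then $\sigma$ costs more than $\sigma^*$ by at least $\ell m/6-2\epsilon N^2\ge\epsilon N^2$, by (4).

Otherwise the arrangement starts with $Z_{1-h}$ and ends with $Z_h$. Let $V$ count the pairs in which a literal of sign $-1$ precedes one of sign $+1$. Half of the signs are positive, so the ranks of the literals satisfy $\sum_vs_v\operatorname{rank}(v)=2V-n^2/4$. Reward jobs shift any position by at most $N/n$. Hence
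$$\big|\Pi-\epsilon\ell^2(4V-n^2/2)\big|\le\epsilon\ell N.$$
The same estimate holds for $\sigma^*$, with $V=0$. By Lemma C.1(a) and $\mathcal E$, the first $n/2$ literals of $\sigma$ include at least $bk/20=n/80$ negative ones. Equally many positive ones are among the last $n/2$, so $V\ge(n/80)^2$. Thus $\sigma$ costs more than $\sigma^*$ by at least $4\epsilon\ell^2(n/80)^2-2\epsilon\ell N=\Omega(\epsilon N^2)$.

In both subcases $R^\pi=\Omega(\epsilon N^2S)=\Omega(N\tau)$. ∎

### C.4 Completing the proof

Let $P_h$ be the law of the costs in the first $\tau$ slots under hypothesis $h$. Let $P_*$ be their law when all hidden words are uniform in $\mathbb F_2^k$.

Fix a coordinate $r$ of a block. Let $p_\alpha$ be the law of the observations from its two literals when the hidden bit is $\alpha$. By (1) and Pinsker's inequality, $\mathrm{TV}(p_0,p_1)\le\sqrt{10\ell\tau\epsilon^2}\le2^{-20}$. Put $\Delta_r=(p_0-p_1)/(p_0+p_1)$. Under $P_*$ the $\Delta_r$ are independent and centered, and $\mathbb E\Delta_r^2\le\mathbb E|\Delta_r|\le2^{-20}$.

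The likelihood ratio of a block with a uniform codeword, relative to a block with a uniform word, is
$$\frac1{|\mathcal C|}\sum_{x\in\mathcal C}\prod_r\big(1+(-1)^{x_r}\Delta_r\big)=\sum_{y\in\mathcal C^\perp}\ \prod_{r:\,y_r=1}\Delta_r.$$
The terms on the right are orthogonal. The $\chi^2$ divergence is therefore at most $2^{k/2}(2^{-20})^{k/10}=2^{-3k/2}$. It follows that $\mathrm{KL}(P_h,P_*)\le b\,2^{-3k/2}\le2^{-k/2}$, and so $\mathrm{TV}(P_0,P_1)=o(1)$.

Let $F_h$ be the event that at least $\tau/2$ of the first $\tau$ slots are not spent on $Z_h$. At least one of $F_0,F_1$ always occurs, so $P_0(F_0)+P_1(F_1)\ge1-o(1)$. Under some hypothesis $h$, the event $F_h\cap\mathcal E$ thus has probability at least $1/2-o(1)$. Lemma C.2 gives $\mathbb E[R^\pi]=\Omega(N\tau)$, as required. ∎

## D Proof of Theorem 3.5

### D.1 Estimating the prong costs

For Gaussian noise and a fixed $\theta$, the rate in the next lemma is that of [4]. We need it uniformly in $\theta$ and for unknown noise. We use Fourier approximation, in the spirit of [13], and the Poisson estimator (see [3]).

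**Lemma D.1.** *Let $w\ge3$ and $m\ge w^{1/3}$. Suppose we have $m$ independent samples from each of $w$ 1-sub-Gaussian distributions with means $c_i\in[0,1]$. Then $f(\theta)=\sum_i(\theta-c_i)_+$ has an estimator $\hat f$ with*
$$\mathbb E\sup_{\theta\in[0,1]}|\hat f(\theta)-f(\theta)|=O\big(w/\sqrt{m\log w}\big).$$

*Proof.* We have $2(\theta-c)_+=|c-\theta|+\theta-c$, and $\sum_ic_i$ can be estimated with error $\sqrt{w/m}$. So it suffices to estimate $\sum_i|c_i-\theta|$. Put $\omega_0=\sqrt{m\log w}/4$ and $r=\omega_0/m$. Split $|x|=\frac2\pi\int_0^\infty(1-\cos\omega x)\omega^{-2}d\omega$ as
$$|x|=\varphi(x)+\frac2\pi\int_0^\infty(1-\cos\omega x)\frac{1-e^{-r\omega}}{\omega^2}\,d\omega.\tag{5}$$
Here $\varphi'(x)=\frac2\pi\arctan(x/r)$, so $|\varphi'|\le1$ and $0\le\varphi''\le1/r$.

Estimate $\sum_i\varphi(c_i-\theta)$ by substituting the sample means $c_i+e_i$. Number the means in increasing order. By Taylor's formula and summation by parts, the error is at most $3\max_k|\sum_{i\le k}e_i|+\sum_ie_i^2/r$ for every $\theta$. By Doob's inequality, this has expectation $O(\sqrt{w/m}+w/\omega_0)$.

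Discard the frequencies above $\omega_0$ in (5), at a total cost of $O(w/\omega_0)$. For the remaining frequencies, suppose first that the samples $X_{i,1},X_{i,2},\dots$ are unlimited. Draw independent Poisson variables $P_i$ with mean $m/2$, and put
$$\psi_i(\omega)=\prod_{s\le P_i}(1+2\mathrm i\omega X_{i,s}/m).$$
Then $\mathbb E\psi_i(\omega)=e^{\mathrm i\omega c_i}$. Since $\mathbb EX_{i,s}^2\le2$, we also have $\mathbb E|\psi_i(\omega)|^2\le e^{4\omega^2/m}$. For $\omega\le\omega_0$ the variance is thus at most $4\omega^2w^{1/4}/m$, and
$$\mathbb E\Big|\sum_i(\psi_i(\omega)-e^{\mathrm i\omega c_i})\Big|\le2\omega w^{5/8}/\sqrt m.$$
Replace $\cos\omega(c_i-\theta)$ by $\operatorname{Re}(e^{-\mathrm i\omega\theta}\psi_i(\omega))$. As $1-e^{-r\omega}\le r\omega$, the expected supremum of the resulting error is $O(r\omega_0w^{5/8}/\sqrt m)=O(w^{5/8}\log w/\sqrt m)$.

Finally, clip $\hat f$ to $[0,w]$, and output zero if some $P_i>m$. By the Poisson tail bound this adds at most $w^2e^{-m/6}$ to the expected error. This is within the stated bound because $w\le m^3$. ∎

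### D.2 The policy

The *pattern* of an order records which fork occupies each position. For a given pattern, the cheapest order serves the prongs of each fork by decreasing cost. Its cost is
$$\sum_{s=1}^N\big(W_1(k_{1,s})+W_2(k_{2,s})\big).$$
Here $k_{Q,s}$ counts the jobs of fork $Q$ at positions $s$ or later, and $W_Q(k)$ is the total cost of the last $k$ jobs of that fork. Let $f_Q$ be the function of Lemma D.1 for the prongs of $Q$. For $k\le n$,
$$W_Q(k)=\max_{\theta\in[0,1]}\{k\theta-\ell f_Q(\theta)\}.$$
For $k>n$, $W_Q(k)$ is $W_Q(n)$ plus the cost of a final segment of the stem.

The policy idles for $\tau=\lceil(nw/\log w)^{1/3}S^{2/3}\rceil$ slots. It estimates $f_Q$ by Lemma D.1 with $m=\ell\tau$, and the stem costs by sample means. The lemma and Doob's inequality give
$$\mathbb E\max_k|\hat W_Q(k)-W_Q(k)|=O\big(\sqrt{nw/(\tau\log w)}\big).$$
The policy picks a pattern of least estimated cost and follows its first $n$ positions. These contain only stem jobs, so they agree with the cheapest order of that pattern.

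During this time each remaining job yields $nS$ fresh samples. The policy finishes with an order that is optimal for their means. The remaining jobs lie in $2w+2$ chains, and the cost of an order is a sum, over positions, of one final segment from each chain. By the Doob and Cauchy–Schwarz inequalities, the largest error in the estimated cost of an order has expectation $O(N\sqrt{w/S})$. The expected regret is therefore
$$O\big(N\tau+NS\sqrt{nw/(\tau\log w)}+N\sqrt{wS}\big)=O(N\tau).\qquad∎$$

## E Proofs for Section 4

### E.1 Proof of Theorem 4.1

**Estimation error.** By Dilworth's theorem, each component splits into at most $w$ chains. Let $\xi_t$ be the maximum of $\big(|\hat c_t(A)-c(A)|-\sqrt{\gamma|A|/t}\big)_+$ over the at most $N^2$ intervals $A$ of these chains. Integrating the sub-Gaussian tail gives
$$\mathbb E\xi_t\le2N^{5/2}e^{-\gamma/2}/\sqrt t=2/(N\sqrt t).$$
If $A$ is a difference of two ideals and lies in one component, it is a union of at most $\min\{|A|,w\}$ intervals. By Cauchy–Schwarz,
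$$|\hat c_t(A)-c(A)|\le b_t(|A|)+|A|\xi_t.\tag{6}$$

**Loss from one step.** Suppose that the algorithm chooses $B$ at time $t$, and put $\eta=b_t(|B|)+|B|\xi_t$. Let $\rho$ be the largest average cost of a nonempty ideal of $U$, and put $g(A)=c(A)-\rho|A|$. Then $g\le0$ on ideals of $U$. The value $\rho$ is attained within one component, so (6) and the choice of $B$ give $g(B)\ge-2\eta$.

Take an optimal order of $U$ and move $B$ to the front. The cost rises by
$$\sum_{i\in B}g(A_i)-\sum_{j\in U\setminus B}g(B_j),$$
where $A_i$ is the set of jobs outside $B$ placed before $i$, and $B_j$ is the set of jobs of $B$ placed after $j$. Both $B\cup A_i$ and $B\setminus B_j$ are ideals. Hence $g(A_i)\le2\eta$ and $-g(B_j)\le2\eta$, and the rise is at most $2N\eta$.

The cost of an order of $B$ is the sum of $c$ over its $|B|$ final segments, and (6) applies to each of them. Switching to the algorithm's order of $B$ thus adds at most $2|B|\eta$. Telescoping over the steps gives
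$$R^\pi\le N\tau+4NS\sum_{\text{steps}}\big(b_t(|B|)+|B|\xi_t\big).$$

**Summation.** Steps start at times of the form $\tau+kS$ with $0\le k<N$. So $\mathbb E\sum|B|\xi_t\le2/\sqrt\tau+4\sqrt{N/S}$.

If $|B|S\le t$, then $b_t(|B|)\le|B|\sqrt{\gamma/t}\le3\sqrt\gamma\,\big(\sqrt{t+|B|S}-\sqrt t\big)/S$. These terms sum to at most $3\sqrt{\gamma N/S}$.

Every other step at least doubles the elapsed time and has $b_t(|B|)\le\sqrt{\gamma wL/t}$. These terms sum to at most $4\sqrt{\gamma wL/\tau}$. Therefore
$$\mathbb E[R^\pi]=O\big(N\tau+NS\sqrt{\gamma wL/\tau}+N^{3/2}\sqrt{\gamma S}\big),$$
and the choice of $\tau$ proves the theorem. ∎

### E.2 Proof of Theorem 4.2

It suffices to give one forest for each term.

**First term.** Put $w'=\lfloor w/6\rfloor$. If $w'\ge C_0\log^3N$, apply Lemma 3.3(b) with $w'$ prongs, $\ell=\lfloor L/(6w')\rfloor$ and $K=\lfloor N/(3w'\ell)\rfloor\ge2$. This gives $\Omega(N(wL/\log N)^{1/3}S^{2/3})$.

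Otherwise $w^{1/3}=O(\log N)$. Apply Lemma 3.3(a) with $n=\lfloor\min\{L/2,N/4\}\rfloor$ and $K=\lfloor N/(2n)\rfloor\ge2$. This gives $\Omega(NL^{1/3}S^{2/3}/(\log N)^{1/2})$, which again suffices.

**Second term.** Take $N$ unrelated jobs whose means are $1/2\pm\epsilon$ with independent uniform signs, where $\epsilon=1/(16\sqrt{NS})$. For jobs with $c_i>c_j$, say that the pair *fails* unless $i$ completes before $j$ and within $2NS$ slots.

Let $\sigma$ be the order of completion. The regret equals $2\epsilon S$ times the number of inverted pairs, plus $\sum_jc_j(T_j-S\sigma(j))$. A job completed after slot $2NS$ contributes at least $NS/4\ge2\epsilon SN$ to the last sum. So the regret is at least $2\epsilon S$ times the number of failed pairs.

Fix two jobs, and condition on the other means and on these two means being different. By (1) and Pinsker's inequality, the two possible laws of the first $2NS$ slots are within total variation $\sqrt{20NS\epsilon^2}<1/2$. The pair thus fails with conditional probability at least $1/4$. Hence
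$$\mathbb E[R^\pi]\ge\frac{2\epsilon S}8\binom N2=\Omega(N^{3/2}S^{1/2}).\qquad∎$$
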